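# How Many Mexican Hat Nodes Can Be Mutually Orthogonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Mexican hat nodes of a wavelet network are orthogonal when their centers are at the right distance. We ask how many nodes can be pairwise orthogonal in $L^2(\mathbb R^n)$ when all centers and widths are free.

For the radial Mexican hat the answer depends on the arithmetic of $n$. It lies between $2n+1$ and $4n+6$ unless $n+2$ is twice a square. It is $O(n\log^2 n)$ when $n+2$ is twice an even square. In the remaining dimensions, $n=16,48,96,160,\dots$, it is at least $cn^{1.475}$, and in infinitely many of them it has order $n^2$.

The upper bounds come from an extension of the integrality theorem for two-distance sets (Larman, Rogers & Seidel) to points carrying arbitrary positive weights.

Finally, for tensor product nodes with independent widths, the maximum is $3$ on the line and lies between $\frac2{\sqrt5}(1+\sqrt5)^n$ and $\frac12(5^n+1)$ in dimension $n$. Products of optimal one-dimensional families are therefore exponentially far from optimal.

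# Chapter 1. Introduction

A network that grows one node at a time gains most when the new node is orthogonal to the old ones. Gaussian nodes are never orthogonal. Section 3.4.1 of the thesis [19] observes that two Mexican hats of equal width are orthogonal at exactly two distances, and that these distances do not generate an orthogonal lattice. Section 4.1 of the same work frees the nodes from the lattice. This suggests a question: with centers and widths placed at will, how many nodes can be pairwise orthogonal?

For radial nodes of one width, the centers of an orthogonal family form a two-distance set. Larman, Rogers and Seidel [11] proved that a two-distance set with more than $2n+3$ points in $\mathbb R^n$ has squared distances in the ratio $(k-1):k$ with $k$ an integer. A wavelet network, however, uses many widths. The admissible distances then change from pair to pair, and the eigenvalue argument of [11] no longer applies. Our main task is to show that the integrality survives.

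For the Mexican hat, $k$ is determined by the dimension, so neighbouring dimensions can behave very differently. There are at most $66$ pairwise orthogonal radial nodes in $\mathbb R^{15}$ and at most $74$ in $\mathbb R^{17}$, but there are $137$ in $\mathbb R^{16}$.

In chapter 2 we derive the orthogonality condition and state the results. Chapter 3 gives the constructions. Chapter 4 relates the results and the proofs to earlier work, and chapter 5 lists what remains open. The upper bounds are proved in the appendix.

# Chapter 2. Orthogonal Nodes and Weighted Two-Distance Sets

## 2.1 The orthogonality condition

The radial node with center $x\in\mathbb R^n$ and width $\sqrt w>0$ is
$$\psi_{x,w}(z)=\Big(n-\frac{|z-x|^2}{w}\Big)e^{-|z-x|^2/(2w)}.$$
It is a positive multiple of $-\Delta p_w(z-x)$, where $p_w$ is the Gaussian density with covariance $wI$. We have $p_w*p_v=p_{w+v}$ and $\Delta^2p_\sigma(z)=\sigma^{-4}H(z,\sigma)p_\sigma(z)$, where
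$$H(z,\sigma)=|z|^4-2(n+2)\sigma|z|^2+n(n+2)\sigma^2. \tag{2.1}$$
Hence $\langle\psi_{x,w},\psi_{y,v}\rangle$ is a positive multiple of $H(x-y,w+v)$. For $n=1$ and $w=v=1$, the zeros $|z|^2=6\pm\sqrt{24}$ are those found in [19, Appendix A.3].

Put
$$\gamma=\sqrt{\frac{n+2}{2}},\qquad k_n=\frac{\gamma+1}{2},\qquad\text{so that}\qquad n=8k_n(k_n-1).$$
Then
$$H(z,\sigma)=\big(|z|^2-4\gamma k_n\sigma\big)\big(|z|^2-4\gamma(k_n-1)\sigma\big). \tag{2.2}$$

**Definition.** Let $k>1$ be real. A *$k$-configuration* of size $N$ in $\mathbb R^n$ consists of points $x_1,\dots,x_N\in\mathbb R^n$ and weights $w_1,\dots,w_N>0$ such that
$$|x_i-x_j|^2=(k-a_{ij})(w_i+w_j),\qquad a_{ij}\in\{0,1\},\qquad i\ne j. \tag{2.3}$$
We set $a_{ii}=0$.

By (2.2), the nodes $\psi_{x_i,w_i}$ are pairwise orthogonal if and only if the pairs $(x_i,4\gamma w_i)$ form a $k_n$-configuration.

## 2.2 Weighted two-distance sets

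**Theorem 1.** *Let $k>1$, and consider a $k$-configuration of size $N$ in $\mathbb R^n$.*

*(a) If $k$ is irrational, then $N\le 4n+6$.*

*(b) If $k$ is not an integer, then $N\le Cn\log^2(n+1)$, where $C$ is an absolute constant.*

Nothing is assumed about the number of different weights or about their ratios. See Appendix A.1 for the proof.

## 2.3 Radial nodes

Let $R(n)$ be the largest number of pairwise orthogonal radial nodes in $L^2(\mathbb R^n)$, with arbitrary centers and widths.

**Theorem 2.** *For every $n\ge1$,*
$$2n+1\le R(n)\le \tfrac12(n+1)(n+2). \tag{2.4}$$
*Moreover, with absolute constants $c,C>0$, the following hold.*

*(a) If $n+2$ is not twice a square, then $R(n)\le4n+6$.*

*(b) If $n+2$ is twice an even square, then $R(n)\le Cn\log^2 n$.*

*(c) If $n+2$ is twice an odd square, then $R(n)\ge cn^{1.475}$. Also $R(16)\ge137$, and for $n+2=2(2^t+1)^2$ with integer $t\ge1$,*
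$$R(n)\ge 4^t\big(\tfrac12 4^t+1\big)=\big(\tfrac18-o(1)\big)n^2 .$$

*(d) If $n$ is odd and all nodes must have the same width, the maximum is exactly $n+1$.*

In particular, for all sufficiently large $n$, we have $R(n)>n^{1.4}$ if and only if $n$ is sixteen times a triangular number. The lower bounds are obtained in sections 3.1 and 3.2, and the proof is completed in Appendix A.2.

## 2.4 Tensor product nodes

The multi-scaling nodes of [19] are products $\prod_{l=1}^n\psi_{x_l,w_l}(z_l)$ of one-dimensional nodes. Let $T(n)$ be the largest number of pairwise orthogonal nodes of this kind, with arbitrary $x_l$ and $w_l$.

**Theorem 3.** *We have $T(1)=3$, $T(2)\ge10$, and*
$$\frac{2}{\sqrt5}(1+\sqrt5)^n\le T(n)\le\frac{5^n+1}{2}.$$
*If all nodes must have the same vector $(w_1,\dots,w_n)$, the maximum is exactly $2^n$.*

The construction is in section 3.3, and the rest of the proof is in Appendix A.3.

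# Chapter 3. Construction of Orthogonal Families

We write a weighted point as (point, weight). The standard basis vectors are $e_l$, and $\mathbf 1=\sum_l e_l$.

## 3.1 Families in every dimension

Let $n\ge2$ and $k>1$, and let $t>1$ solve $1+t^2=2kt$. Take the $2n$ weighted points
$$(\alpha e_l,\ \alpha^2/k),\qquad \alpha\in\{1,t\},\quad 1\le l\le n.$$
Points on different axes satisfy (2.3) with $a_{ij}=0$. Points on the same axis satisfy it with $a_{ij}=1$, since $(t-1)^2=(k-1)(1+t^2)/k$.

Now add $(s\mathbf 1,u)$, where
$$s=\frac{1+t}{2k},\qquad (k-1)u=ns^2-\frac tk .$$
Since $s^2=(k+1)t/(2k^2)$ and $n\ge2$, the weight $u$ is positive. From $\alpha^2-(1+t)\alpha+t=0$ we get $|s\mathbf 1-\alpha e_l|^2=(k-1)(u+\alpha^2/k)$. This gives a $k$-configuration of size $2n+1$.

For $n=1$ we have $k=k_1<2$, and we take $(\pm1,\,2/k)$ and $\big(0,\ \frac1{k-1}-\frac2k\big)$.

## 3.2 Families in the exceptional dimensions

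Here $\gamma$ is an odd integer, $n=2\gamma^2-2$ and $k=k_n$. Suppose that vectors $x_i\in\mathbb R^n$ satisfy
$$|x_i|^2=\gamma,\qquad x_i\cdot x_j=\pm1\quad(i\ne j). \tag{3.1}$$
Their squared distances are $4k$ or $4(k-1)$. With all weights equal to $2$, they form a $k$-configuration.

### 3.2.1 Quadratically many nodes

Let $\gamma=2^t+1$ and $m=4^t$. There are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ [4]. As in [5, 8], replace a vector $v$ of the $b$-th basis by $(m^{1/4}v,\,e_b)$. The resulting $m(m/2+1)$ vectors satisfy (3.1) and lie in dimension $3m/2+1\le n$.

### 3.2.2 All odd values of $\gamma$

We may assume that $\gamma$ is large, since the other values only affect the constant $c$. We need two ingredients.

The first is a family of $v\ge c_1\gamma^{1.95}$ subsets of $\{1,\dots,n\}$, each of size $\gamma$, any two of which meet in exactly one element. It is constructed in Appendix A.4.

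The second is a family of $h\ge\gamma/4$ vectors in $\{\pm1\}^\gamma$ with pairwise inner products $\pm1$. We use two published facts:

- Every large odd integer $M$ is a sum of three primes, each equal to $(1+o(1))M/3$ [10].
- For every odd prime $p$ there is a Hadamard matrix of order $2(p+1)$ [14].

Let $\gamma^*$ be the one of $\gamma\pm1$ that is divisible by $4$, and write $\gamma^*/2-3=p_1+p_2+p_3$ as in the first fact. The three Hadamard orders $2(p_i+1)$ add up to $\gamma^*$. Take $h=\min_i2(p_i+1)$ rows from each matrix and concatenate them. This gives $h\ge\gamma/4$ orthogonal sign vectors of length $\gamma^*$. Deleting or appending one coordinate gives the required family.

Now place a copy of the $h$ sign vectors on each of the $v$ subsets, with zeros elsewhere. Vectors on different subsets overlap in one coordinate, so (3.1) holds. Therefore
$$R(n)\ge vh\ge \tfrac14c_1\gamma^{2.95}\ge cn^{1.475}.$$

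### 3.2.3 Dimension sixteen

Here $k=2$. Let $t=2+\sqrt2$, so that $t^2=4t-2$, and take
$$(e_i+e_j,\ 1)\ \ (i<j),\qquad (te_i,\ 2t-1),\qquad \big(\tfrac t2\mathbf 1,\ 4t^2-2t+1\big).$$
The squared distances are $2$ or $4$ within the first group, $2t^2$ within the second, and $2t$ or $4t$ between these two groups. The last point is at squared distance $4t^2-2t+2$ from the first group and $4t^2$ from the second. Each of these numbers is once or twice the corresponding sum of weights. Hence $R(16)\ge120+16+1=137$.

## 3.3 Tensor product families

We first find a one-dimensional node that is orthogonal to five nodes forming a cycle of orthogonal pairs.

Describe $\psi_{x,w}$ by the pair $(x,\omega)$, where $\omega=(3+\sqrt6)w$. Put $\rho=5+2\sqrt6$ and $\beta=(\rho-1)/2$. By (2.1), two nodes are orthogonal exactly when
$$\omega+\omega'=(x-x')^2\qquad\text{or}\qquad\omega+\omega'=\rho(x-x')^2 .$$
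Thus $O=(0,1)$ is orthogonal to all the nodes
$$U(x)=(x,\ \rho x^2-1)\quad(\rho x^2>1),\qquad V(y)=(y,\ y^2-1)\quad(|y|>1).$$
Expanding the squares gives the following sufficient conditions:
$$U(x)\perp U(x')\quad\text{if}\quad\beta(x^2+x'^2)+xx'=1, \tag{3.2}$$
$$U(x)\perp V(y)\quad\text{if}\quad\beta x^2+xy=1\ \text{ or }\ \beta y^2+1=\rho xy. \tag{3.3}$$

For $s\in[0.35,0.36]$ put
$$y=\frac1s-\beta s,\qquad t=\frac{\rho y}{\beta(\beta y^2+1)},\qquad y'=\frac1t-\beta t .$$
On this interval $y$ decreases and $t$ increases. The endpoint values, to three decimals, are:

| $s$ | $y$ | $t$ | $\beta(s^2+t^2)-st$ |
|---|---|---|---|
| 0.35 | 1.300 | 0.340 | 0.939 |
| 0.36 | 1.176 | 0.366 | 1.040 |

By continuity we can fix $s$ so that $\beta(s^2+t^2)-st=1$. We have $y>1$ and $0.339<t<0.366$, hence $y'>1.1$. The numbers $s$, $t$ and $1/(\beta t)$ all exceed $\rho^{-1/2}$, which is less than $0.318$. So the following are valid nodes:
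$$C_0=U(s),\quad C_1=U(-t),\quad C_2=V(-y'),\quad C_3=U\big(\tfrac1{\beta t}\big),\quad C_4=V(y).$$
The pair $C_0,C_1$ satisfies (3.2). The pairs $C_1,C_2$ and $C_2,C_3$ and $C_4,C_0$ satisfy the first equation of (3.3), and $C_3,C_4$ satisfies the second. Thus $C_i\perp C_{i+1}$, with indices modulo $5$.

Following Shannon [16], the five products $C_i\otimes C_{2i}$ are pairwise orthogonal. So in $m$ variables there are $5^{m/2}$ pairwise orthogonal products of the $C_i$ when $m$ is even, and $2\cdot5^{(m-1)/2}$ when $m$ is odd.

For each $S\subseteq\{1,\dots,n\}$, use such a family in the coordinates of $S$ and use $O$ in the others. Nodes belonging to different sets $S$ are orthogonal, because some coordinate pairs $O$ with a $C_i$. Hence
$$T(n)\ge\frac2{\sqrt5}\sum_{m=0}^n\binom nm5^{m/2}=\frac2{\sqrt5}(1+\sqrt5)^n,\qquad T(2)\ge1+2+2+5=10 .$$

# Chapter 4. Connection to Existing Results

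## 4.1 Two-distance sets

The closest earlier result is the theorem of Larman, Rogers and Seidel [11], whose threshold Neumaier [12] lowered to $2n+1$. It covers Theorem 1 when all weights are equal, with a better bound in that case. Nozaki [13] and Yeh and Yu [17] extend it to sets with $s$ distances, with thresholds that grow with $s$. These results do not give Theorem 1, where the number of distances is unrestricted.

The upper bound in (2.4) is a weighted form of Blokhuis' bound [3], and its proof is a variant of the polynomial method used there. The splitting into blocks in Appendix A.1 resembles his decomposition of isosceles sets.

The weights do enlarge the families. In odd dimensions they raise the maximum from $n+1$ to at least $2n+1$. The family of section 3.2.3 is larger than every two-distance set in $\mathbb R^{16}$, where the maximum is $136$ (see [18, (1.1)]).

## 4.2 Lyapunov equations

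With weights, the matrix known to have low rank is $WM+MW$, where $W$ is diagonal, and no longer $M$ itself. Penzl [15] and Beckermann and Townsend [2] showed that such an equation forces the singular values of $M$ to decay quickly. The first step of Lemma 1 below is their argument. We combine it with the integrality of discriminants, and then remove the dependence on the spread of the weights.

## 4.3 Equiangular lines and zero-error capacity

Vectors satisfying (3.1) span equiangular lines. The system in section 3.2.1 is known, and is due to de Caen [5] and Greaves, Koolen, Munemasa and Szöllősi [8].

Section 3.2.2 follows the Steiner construction of Fickus, Mixon and Tremain [7], and concatenates Paley matrices in the manner of de Launey and Gordon [6]. The recursion in Appendix A.4 makes it available for every large odd $\gamma$.

The growth rate of $T(n)$ is a Shannon capacity. Our upper bound for it is Haemers' rank argument [9], applied with the signature in place of the rank.

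# Chapter 5. Conclusions and Future Directions

The largest orthogonal family of radial Mexican hats has been determined up to a factor $2+o(1)$ whenever $n+2$ is not twice a square. The dimensions in which it exceeds linear size by a power of $n$ have been identified.

Several points are not settled here. We do not know the best constant in Theorem 2(a), nor whether the logarithms in Theorem 2(b) are needed. We have not proved quadratic growth in every dimension covered by Theorem 2(c). For tensor products, $T(m+n)\ge T(m)T(n)$ shows that $\lim T(n)^{1/n}$ exists, but we only locate it in $[1+\sqrt5,\,5]$.

# Appendix A

## A.1 Proof of Theorem 1

Put $h_i=kw_i-x_i\cdot x_i$. By (2.3), for all $i$ and $j$,
$$G_{ij}:=h_i+h_j+2x_i\cdot x_j=(w_i+w_j)(k\delta_{ij}+a_{ij}). \tag{A.1}$$

### Case: $k$ is irrational

Let $K$ be the field generated over $\mathbb Q$ by $k$, the weights, and the coordinates of the points. There is a field embedding $K\to\mathbb C$, written $z\mapsto z'$, with $k'\ne k$. To obtain it, send $k$ to another root of its minimal polynomial, or to $k+1$ if $k$ is transcendental. This map extends from $\mathbb Q(k)$ to $K$, because $K$ is finitely generated and $\mathbb C$ is algebraically closed of infinite transcendence degree.

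Apply the embedding to (A.1), keeping the dot product bilinear. The numbers $a_{ij}$ are fixed, so they cancel in the combination
$$(w_i'+w_j')G_{ij}-(w_i+w_j)G'_{ij}=4(k-k')w_iw_i'\,\delta_{ij}.$$
The matrix on the right has rank $N$. With $f_i=w_i'h_i-w_ih_i'$, the left side equals
$$(f_i+f_j)+(w_i'h_j+h_iw_j')-(w_ih_j'+h_i'w_j)+2(w_i'+w_j')\,x_i\cdot x_j-2(w_i+w_j)\,x_i'\cdot x_j'.$$
These five matrices have ranks at most $2,2,2,2n,2n$. Hence $N\le4n+6$, which proves (a).

### Case: $k$ is not an integer

The first lemma treats weights of comparable size.

**Lemma 1.** *Let $E$ be a symmetric $m\times m$ matrix with entries in $\{0,\pm1\}$. Let $\lambda>0$ be a non-integer and $M=\lambda I+E$. Let $W$ be diagonal with diagonal entries in $[w_0,4^\ell w_0]$, where $w_0>0$ and $\ell$ is a positive integer. Put $r=\operatorname{rank}(WM+MW)$. If $q$ is a positive integer with $9^q>2(2m)^4(\lambda+m)$, then*
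$$m\le(2q\ell+1)r .$$

*Proof.* For $p>0$ put $Z_p=(W-pI)(W+pI)^{-1}$. Then
$$M-Z_pMZ_p=2p\,(W+pI)^{-1}(WM+MW)(W+pI)^{-1}$$
has rank $r$. For diagonal $Y$ and $Y'$ we have
$$M-YY'MY'Y=(M-YMY)+Y(M-Y'MY')Y .$$
So for $Z=\prod_{s=0}^{\ell-1}(Z_{2\cdot4^sw_0})^q$, the matrix $M-ZMZ$ has rank at most $q\ell r$.

Each diagonal entry $w$ of $W$ lies in $[p/2,2p]$ for one of the chosen values of $p$, and there $|w-p|/(w+p)\le1/3$. The other factors have modulus at most $1$, so $\|Z\|\le3^{-q}$. Consequently
$$\|ZMZ\|\le\delta:=9^{-q}(\lambda+m),\qquad 2\delta(2m)^4<1 .$$
On the kernel of $M-ZMZ$ we have $|Mu|\le\delta|u|$. By the min-max principle for $M^2$, at least $m-q\ell r$ eigenvalues of $E$, counted with multiplicity, lie in $J=[-\lambda-\delta,-\lambda+\delta]$.

Next, factor the characteristic polynomial of $E$ into monic irreducible integer polynomials. All their roots lie in $[-m,m]$. Suppose that a factor of degree $d\ge2$ has $e>d/2$ roots in $J$. Then $e(e-1)\ge d(d-1)/4$. Its discriminant is a nonzero integer, so
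$$1\le(2\delta)^{e(e-1)}(2m)^{d(d-1)}\le\big(2\delta(2m)^4\big)^{d(d-1)/4}<1,$$
which is impossible. Thus each nonlinear factor has at most half of its roots in $J$.

The interval $J$ contains at most one integer $z$. Let $\mu$ be its multiplicity as an eigenvalue of $E$, with $\mu=0$ if there is no such eigenvalue. For a nonzero $u$ in its eigenspace,
$$u^T(WM+MW)u=2(\lambda+z)\,u^TWu\ne0,$$
because $\lambda$ is not an integer. Hence $\mu\le r$. Counting the eigenvalues in $J$ gives
$$m-q\ell r\le\mu+\tfrac12(m-\mu),$$
so $m\le2q\ell r+r$. ∎

The second lemma treats weights of very different sizes. Put $\Lambda=25k^2$.

**Lemma 2.** *In a $k$-configuration, if $w_i\le w_j/\Lambda$ and $w_l\le w_j/\Lambda$, then $a_{ij}=a_{lj}$.*

*Proof.* Rescale so that $w_j=1$. Suppose that $a_{ij}=0$ and $a_{lj}=1$. Then
$$\sqrt k\le|x_i-x_j|\le|x_i-x_l|+|x_l-x_j|\le\sqrt{2k/\Lambda}+\sqrt{k-1}+\sqrt{k/\Lambda}=\sqrt{k-1}+\frac{1+\sqrt2}{5\sqrt k}.$$
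This contradicts $\sqrt k-\sqrt{k-1}>1/(2\sqrt k)$. ∎

We now prove (b). For $\varepsilon\in\{0,1\}$ put
$$B^\varepsilon_{ij}=(k-\varepsilon)(w_i+w_j)-|x_i-x_j|^2 .$$
As in (A.1), each of these matrices has rank at most $n+2$. Their entrywise product is diagonal, with nonzero entries $4k(k-1)w_i^2$. Therefore
$$N\le(n+2)^2. \tag{A.2}$$

For each $j$, let $\varepsilon_j$ be the common value of $a_{ij}$ over all $i$ with $w_i\le w_j/\Lambda$. It is well defined by Lemma 2, and we set it to $0$ if there is no such $i$. Let $b_j=\lfloor\log_\Lambda w_j\rfloor$. Keep a set of at least $N/4$ indices on which $\varepsilon_j$ has one value $\varepsilon$ and $b_j$ has one parity.

On these indices,
$$B^\varepsilon=WM+MW,\qquad W=\operatorname{diag}(w_i),\qquad M=(k-\varepsilon)I+E,$$
where $E_{ii}=0$ and $E_{ij}=a_{ij}-\varepsilon$ for $i\ne j$. If $b_i<b_j$, then $b_i\le b_j-2$. This gives $w_i\le w_j/\Lambda$, and so $E_{ij}=0$. Thus the restricted matrix is block diagonal, with one block for each value $b$ of $b_j$. If that block has size $m_b$ and rank $r_b$, then
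$$\sum_b m_b\ge N/4,\qquad\sum_b r_b\le n+2. \tag{A.3}$$
Within a block, the ratio of any two weights is at most $\Lambda$.

Suppose first that $k\le25N^2$. Apply Lemma 1 to each block, with $\lambda=k-\varepsilon$, $\ell=\lceil\log_4\Lambda\rceil$, and the least $q$ such that $9^q>2(2N)^4(k+N)$. By (A.2), both $\ell$ and $q$ are $O(\log(n+1))$. Then (A.3) gives
$$N\le4(2q\ell+1)(n+2)\le Cn\log^2(n+1).$$

Suppose instead that $k>25N^2$. Then $\Lambda\le k^3$, so each block splits into three parts in which the ratios of weights are at most $k$. On one part, the matrix $B^\varepsilon_{ij}/(2\sqrt{w_iw_j})$ has diagonal entries at least $k-1$ and other entries of modulus at most $\sqrt k$. Since $N\sqrt k<k/5<k-1$, it is strictly diagonally dominant, hence nonsingular. So $m_b\le3r_b$, and (A.3) gives $N\le12(n+2)$. This proves (b). ∎

## A.2 Proof of Theorem 2

Chapter 3 gives the lower bound in (2.4) and part (c).

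If $\gamma$ is rational, then it is an integer, because $2\gamma^2$ is an integer. So $k_n$ is irrational in case (a), and it is half an odd integer in case (b). Both parts follow from Theorem 1.

For the upper bound in (2.4), let $\psi_{x_i,w_i}$, $1\le i\le N$, be pairwise orthogonal. The matrix $H_{ij}=H(x_i-x_j,w_i+w_j)$ is then diagonal, with positive diagonal entries. Put
$$Q_i=x_ix_i^T-w_iI,\qquad g_i=\big(|x_i|^2-(n+2)w_i\big)x_i,\qquad f_i=H(x_i,w_i).$$
Expanding (2.1) gives
$$H_{ij}=4\operatorname{tr}(Q_iQ_j)+2\operatorname{tr}Q_i\operatorname{tr}Q_j+f_i+f_j-4(g_i\cdot x_j+x_i\cdot g_j). \tag{A.4}$$
Suppose that $N>1+n+\frac12n(n+1)=\frac12(n+1)(n+2)$. Then some real $u\ne0$ satisfies
$$\sum u_i=0,\qquad \sum u_ix_i=0,\qquad \sum u_iQ_i=0 .$$
By (A.4), $\sum u_iu_jH_{ij}=0$, which contradicts positive definiteness.

For (d), a regular simplex of the right size gives $n+1$ nodes. Suppose that a $k_n$-configuration with equal weights has $n+2$ points. Choose $u\ne0$ with $\sum u_i=0$ and $\sum u_ix_i=0$, and let $A=(a_{ij})$. By (A.1), $(k_nI+A)u$ is a constant vector. Hence $k_n$ is a root of
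$$P(X)=\det\begin{pmatrix}XI+A&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix},$$
an integer polynomial with leading coefficient $-(n+2)$. For odd $n$, the primitive minimal polynomial of $k_n$ is $8X^2-8X-n$. Gauss's lemma then makes $8$ a divisor of the odd number $n+2$, a contradiction. ∎

## A.3 Proof of Theorem 3

By (2.4), $T(1)=R(1)=3$. The other lower bounds on $T(n)$ were proved in section 3.3.

In one dimension, (A.4) reads
$$H_{ij}=6Q_iQ_j+f_i+f_j-4(g_ix_j+x_ig_j).$$
This is a fixed symmetric bilinear form of signature $(3,2)$, evaluated on the vectors $(1,x_i,Q_i,g_i,f_i)\in\mathbb R^5$.

Assign to each tensor product node the tensor product of its $n$ vectors. The $n$-th tensor power of the form has $\frac12(5^n+1)$ positive eigenvalues. For this form, an orthogonal family of nodes has a positive diagonal Gram matrix. Its vectors therefore span a positive definite subspace whose dimension is the size of the family. Hence $T(n)\le\frac12(5^n+1)$.

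Now let all nodes have the same vector of widths. In each coordinate, two factors are orthogonal at exactly two distances, whose ratio $\sqrt\rho=\sqrt2+\sqrt3$ is irrational. A closed walk on the line with these two step lengths must use each length an even number of times. So the orthogonality graph in each coordinate is bipartite.

Two-color each of these graphs. Two orthogonal nodes have different colors in some coordinate, so a family has at most $2^n$ nodes. The vertices of a box with admissible side lengths attain this number. ∎

## A.4 The set systems required in section 3.2.2

Let $F(v,g)$ be the smallest size of a ground set that has subsets $X_1,\dots,X_v$ with $|X_i|=g$ and $|X_i\cap X_j|=1$ for $i\ne j$.

**Lemma 3.** *There is an absolute constant $C_1\ge16$ such that*
$$F(v,g)\le g^2+C_1vg^{0.05}\qquad\text{whenever } 1\le v\le g^2/4 .$$

*Proof.* We use induction on $g$. Sets that share one element and are otherwise disjoint give $F(v,g)\le vg$. This settles all $g<g_0$ if $C_1\ge g_0$, where $g_0$ is a large absolute constant.

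Let $g\ge g_0$. For large $x$, the interval $[x-x^{0.525},x]$ contains a prime [1]. Taking $x=g-g^{0.525}$, we find a prime $p$ such that $g'=g-p$ lies in $[g^{0.525},2g^{0.525}]$. If $g_0$ is large enough, then
$$p\ge g/2,\qquad p\le (g')^2/4,\qquad (g')^{0.05}\le\tfrac12g^{0.05}.$$

Since $v\le p^2$, we can identify the $v$ indices with points of the plane $\mathbb F_p^2$ lying on $\lceil v/p\rceil$ vertical lines. Give each point the set of the $p$ non-vertical lines through it. Two such sets meet once if the points are on different vertical lines, and are disjoint otherwise.

Each vertical line carries at most $p\le(g')^2/4$ of the points. For each vertical line, use the induction hypothesis to give its points $g'$ further elements each, from a new ground set, with pairwise intersections of size one. All sets now have size $g$, and any two meet exactly once. Therefore
$$F(v,g)\le p^2+\Big(\frac vp+1\Big)(g')^2+C_1v(g')^{0.05}\le g^2+\Big(8+\frac{C_1}2\Big)vg^{0.05}.$$
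This closes the induction, since $C_1\ge16$. ∎

Take $g=\gamma$ and $v=\lfloor\gamma^{1.95}/(2C_1)\rfloor$. For large $\gamma$, the lemma gives $F(v,\gamma)\le\frac32\gamma^2\le2\gamma^2-2=n$, as required.

# Bibliography

[1] R. C. Baker, G. Harman and J. Pintz. The difference between consecutive primes, II. *Proc. London Math. Soc.* 83, 2001.

[2] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.

[3] A. Blokhuis. *Few-Distance Sets.* CWI Tract 7, 1984.

[4] P. J. Cameron and J. J. Seidel. Quadratic forms over GF(2). *Indag. Math.* 35, 1973.

[5] D. de Caen. Large equiangular sets of lines in Euclidean space. *Electron. J. Combin.* 7, R55, 2000.

[6] W. de Launey and D. M. Gordon. A comment on the Hadamard conjecture. *J. Combin. Theory Ser. A* 95, 2001.

[7] M. Fickus, D. G. Mixon and J. C. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.* 436, 2012.

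[8] G. Greaves, J. H. Koolen, A. Munemasa and F. Szöllősi. Equiangular lines in Euclidean spaces. *J. Combin. Theory Ser. A* 138, 2016.

[9] W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1979.

[10] C. B. Haselgrove. Some theorems in the analytic theory of numbers. *J. London Math. Soc.* 26, 1951.

[11] D. G. Larman, C. A. Rogers and J. J. Seidel. On two-distance sets in Euclidean space. *Bull. London Math. Soc.* 9, 1977.

[12] A. Neumaier. Distance matrices, dimension, and conference graphs. *Indag. Math.* 43, 1981.

[13] H. Nozaki. A generalization of Larman–Rogers–Seidel's theorem. *Discrete Math.* 311, 2011.

[14] R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.* 12, 1933.

[15] T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.* 40, 2000.

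[16] C. E. Shannon. The zero error capacity of a noisy channel. *IRE Trans. Inform. Theory* 2, 1956.

[17] C.-J. Yeh and W.-H. Yu. Improvement of generalization of Larman–Rogers–Seidel's theorem. arXiv:2106.09582.

[18] H. Yi. Isosceles sets and two-distance sets in Euclidean space. arXiv:2611.05421.

[19] The source thesis, on multidimensional wavelet frames, wavelet networks and adaptive control. Sections 2.4, 3.4.1 and 4.1, and Appendix A.3.
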